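# STATE EVOLUTION AND EXACT BAYES RISK FOR GENERAL-CORE MULTILINEAR MODELS WITH GROWING CHANNEL DIMENSIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Multilinear models with a known core include CP decompositions, tensor rings and other tensor networks. Their exact asymptotic theory for general cores has required the core to stay fixed as the observed tensor grows. We allow any sequence of cores with bounded matricizations, and let the channel dimensions grow until the number of unknowns is proportional to the number of observations. For order at least three and Gaussian factors, we prove a matrix-valued variational formula for the mutual information. We also give a polynomial-time estimator whose state evolution (SE) has the stationary points of this formula as its fixed points. No symmetry or randomness of the core is assumed. The formula shows that all balanced cores of the same dimensions have the same asymptotic Bayes risk. It also shows that a random tensor with a balanced core is close to a Gaussian tensor in normalized Wasserstein distance exactly when its parameter count reaches its number of entries. The proof combines Lipschitz approximation of the posterior mean with a Gaussian-equivalence theorem for core contractions of dependent arrays.

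## 1 INTRODUCTION

A general-core multilinear model builds an order-$N$ tensor by contracting a core with one factor matrix per mode. Anonymous (2026) proves SE for approximate message passing (AMP) in this model when the core is fixed, and leaves growing channel dimensions open. The channel dimension measures model complexity: it is the rank of a CP model and a power of the bond dimension of a tensor network. With ambient size $I$ and channel dimension $P$, there are $NPI$ unknowns and $I^N$ observations. The range of interest therefore extends to $P\asymp I^{N-1}$.

Three obstacles arise in this range. When $P\gg I$, empirical overlap matrices have rank at most $I$ and are far from their means. When $P\asymp I^{N-1}$, the unresolved signal is as large as the noise. Finally, a general core does not split the signal into independent components that a cavity argument could remove one at a time.

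**Key idea.** Contracting a bounded core with Lipschitz, row-symmetric factor estimates produces a design matrix with the spectral statistics of a Gaussian design. This holds even though the estimates depend on each other and on the data. The posterior mean is close to such an estimate, so each row of each factor faces a Gaussian regression problem. Growing channel dimensions then change the fixed-core equations in one place. The signal-to-noise parameter $\lambda$ is replaced by $\gamma$, where

$$\frac1\gamma=\frac1\lambda+\frac{|\mathcal C|^2-\Psi(Q)}{I^{N-1}}. \tag{1}$$

Here $\mathcal C$ is the core, $Q$ is the tuple of expected overlaps, and $\Psi(Q)=\langle\mathcal C,(Q_1\otimes\cdots\otimes Q_N)\mathcal C\rangle$.

**Contributions.**

- **State evolution over the full range.** A cross-fitted ridge recursion follows an explicit matrix SE for every bounded core with $P=O(I^{N-1})$ (Theorem 4.1).
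- **Exact mutual information and Bayes risk.** Over the same range, the mutual information is the minimum of the associated potential (Theorem 4.2). For $P\le I^{N-1-\eta}$ we also treat non-Gaussian rows with dependent coordinates (Theorem 4.3).
- **Universality and a sharp threshold.** Tensor rings, periodic lattice networks, group convolutions and dense random cores obey one scalar formula. Their structure stops helping denoising exactly when $NPI$ reaches $I^N$ (Section 5).

**Proof overview.** We prove Gaussian equivalence for contracted designs and use it to analyze one ridge update. We then show that the Bayes estimator of a row is asymptotically such an update. This yields a Hamilton–Jacobi equation for the mutual information, which we solve with dimension-free estimates. Section 4.3 gives more detail.

## 2 RELATED WORK

**Fixed cores.** Lesieur et al. (2017) and Barbier et al. (2017) compute the mutual information of spiked tensor models, and Kadmon & Ganguli (2018) derive AMP for asymmetric CP models. Chen et al. (2022) prove a variational formula for an arbitrary fixed interaction; see also Rossetti & Reeves (2025). Our model and the map $\mathcal K_n$ below are those of Anonymous (2026).

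**Growing rank.** Barbier et al. (2024) treat matrices of slowly growing rank. Morsi & Rahman (2026) reduce fixed-rank symmetric tensors of even order to rank one, and conjecture an extension to sublogarithmic rank. Cavaliere et al. (2025) give replica predictions for sparsely sampled CP tensors of growing rank. Anandkumar et al. (2014) prove local convergence of alternating CP updates at rank $o(I^{N/2})$. For extensive-rank matrices, Kabashima et al. (2016) proposed equations analogous to (1), which are now understood to be inexact (Maillard et al., 2022). Our results show that equations of this type are exact from order three onward.

Table 1: Scope of three general-core results.

| Property | Chen et al. (2022) | Anonymous (2026) | This work |
|---|---|---|---|
| Channel dimensions | fixed | fixed | $O(I^{N-1})$ |
| Mutual information | ✓ | × | ✓ |
| Algorithm with rigorous SE | × | AMP | cross-fitted ridge |
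| Non-Gaussian factors | ✓ | ✓ | Theorem 4.3 only |

**Relation to earlier techniques.** Equation (1) has the form of the effective-interference equation for linear channels (Tse & Hanly, 1999). Lemma B.1 adapts the iterated Khintchine method for matrix chaoses (Bandeira et al., 2025) to dependent arrays. Appendix C uses Stein kernels as in Chatterjee (2009). For a diagonal core and independent factors, it reduces to a Marchenko–Pastur law for product vectors, as in Ambainis et al. (2012). Revealing a few rows is a form of pinning (Montanari, 2008). The use of joint concavity and ordered gradients in Appendix F is due to Chen et al. (2022).

## 3 MULTILINEAR ESTIMATION WITH A GROWING CORE

### 3.1 GAUSSIAN MULTILINEAR MODEL

Let $I=(\prod_nI_n)^{1/N}$, $c_n=I_n/I$ and $P=\max_nP_n$. The core $\mathcal C\in\mathbb R^{P_1\times\cdots\times P_N}$ is deterministic and known, and may depend on $I$. For fixed $\lambda>0$ we observe

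$$\mathcal Y=\sqrt\lambda\,\mathcal Z+\mathcal G,\qquad \mathcal Z_{\boldsymbol i}=I^{-\frac{N-1}2}\sum_{\boldsymbol p}\mathcal C_{\boldsymbol p}\prod_n[A_n]_{i_np_n},\qquad S_n=A_nH_n^{1/2}+G_n. \tag{2}$$

The factors $A_n\in\mathbb R^{I_n\times P_n}$ and the noises $\mathcal G,G_n$ have independent standard Gaussian entries. The side observations $S_n$ model an informative initialization, and $H_n=0$ is allowed. We write $|\cdot|$ for the Frobenius norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_r$ for Schatten norms.

A *matricization* of a tensor is the matrix obtained by splitting its slots into two nonempty groups.

**Assumption 3.1.** *The order $N\ge3$ and a constant $K$ are fixed. We have $K^{-1}\le c_n\le K$, $P\le KI^{N-1}$ and $0\preceq H_n\preceq K\,\mathrm{Id}$. Every matricization of $\mathcal C$ has operator norm at most $K$.*

For $N=3$, the last condition says only that each channel has bounded signal-to-noise ratio. With $\mathcal C_{(n)}$ the mode-$n$ unfolding, put

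$$\mathcal K_n(Q)=\mathcal C_{(n)}\Big(\bigotimes_{m\ne n}Q_m\Big)\mathcal C_{(n)}^\top,\qquad\text{so that}\qquad\Psi(Q)=\operatorname{tr}[Q_n\mathcal K_n(Q)].$$

### 3.2 FINITE-SYSTEM RECURSION

Given arrays $X_m$ for $m\ne n$, the *design* $\Phi_n(X)$ has one row for each choice $\omega$ of one row from each array. That row is the contraction of $\mathcal C$ with the chosen rows, multiplied by $I^{-(N-1)/2}$. Thus $\mathcal Z_{(n)}=A_n\Phi_n(A)^\top$.

Suppose the $X_m$ have nominal overlaps $0\preceq Q_m\preceq\mathrm{Id}$. Set

$$\tilde\Phi=\Phi_n(X),\qquad\kappa=\frac{|\mathcal C|^2-\operatorname{tr}\mathcal K_n(Q)}{I^{N-1}},\qquad\beta=\frac\lambda{1+\lambda\kappa}.$$

A mode-$n$ row with tensor slice $y$ and side observation $s$ is estimated by

$$x^+=(\mathrm{Id}+H_n+\beta\tilde\Phi^\top\tilde\Phi)^{-1}\big(H_n^{1/2}s+\beta\lambda^{-1/2}\tilde\Phi^\top y\big). \tag{3}$$

If the design has $\theta I^{N-1}$ rows, the nominal overlap of $x^+$ is defined by

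$$Q_n^+=\mathrm{Id}-\big(\mathrm{Id}+H_n+\theta\gamma\,\mathcal K_n(Q)\big)^{-1},\qquad\frac1\gamma=\frac1\lambda+\frac{|\mathcal C|^2-\operatorname{tr}[Q_n^+\mathcal K_n(Q)]}{I^{N-1}}. \tag{4}$$

The second equation is equivalent to

$$\gamma/\beta+I^{-(N-1)}\gamma\operatorname{tr}[(\mathrm{Id}-Q_n^+)\mathcal K_n(Q)]=1. \tag{5}$$

The left side increases from zero with slope at least $1/\lambda$. Hence $\gamma$ is unique, and $Q_n^+$ is Lipschitz in $(\theta,Q)$ in operator norm.

Split the rows of each mode into $L$ equal folds, discarding fewer than $L$ rows if necessary. A *box* is a subtensor indexed by a union of folds in each mode. Estimates on a box are defined recursively.

- At depth zero, use $X_n=S_nH_n^{1/2}(\mathrm{Id}+H_n)^{-1}$, with overlap $Q_n^0=\mathrm{Id}-(\mathrm{Id}+H_n)^{-1}$.
- At depth $t+1$, treat each fold of each mode $n$ separately. Compute the depth-$t$ estimates on the box with that fold removed. Then apply (3)–(4) to the rows of the fold, using their slices within the box.

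For fixed depth and $L$, this is a bounded number of ridge regressions.

## 4 STATE EVOLUTION AND THE VARIATIONAL PRINCIPLE

### 4.1 STATE EVOLUTION

Let $Q^{t+1}$ be obtained from $Q^t$ by applying (4) in every mode with $\theta=1/c_n$.

**Theorem 4.1** (State evolution). *Under Assumption 3.1, fix $T\ge1$ and $L\ge2T$, and let $X^T$ be the depth-$T$ estimate on the whole tensor. For every mode,*

$$\Big\|\tfrac1{I_n}\mathbb E\,A_n^\top X_n^T-Q_n^T\Big\|_1+\Big\|\tfrac1{I_n}\mathbb E\,(X_n^T)^\top X_n^T-Q_n^T\Big\|_1\le\Big(\frac{C}L+o(1)\Big)P,$$

*where $C=C(N,K,\lambda,T)$. Moreover, $|X_n^T-A_n|^2$ differs from its mean by $o_{\mathbb P}(PI)$.*

If $P=o(I^{N-1})$, then $\gamma\to\lambda$. In that case (4) becomes the Gaussian Bayes-matched recursion of Anonymous (2026, Eq. (146)), with side information included.

### 4.2 MUTUAL INFORMATION

For $0\preceq Q_n\prec\mathrm{Id}$ define

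$$\mathcal F(Q)=I^N\log\Big(1+\lambda\frac{|\mathcal C|^2-\Psi(Q)}{I^{N-1}}\Big)+\sum_nI_n\operatorname{tr}\big[H_n(\mathrm{Id}-Q_n)-Q_n-\log(\mathrm{Id}-Q_n)\big].$$

Differentiation shows that its stationary points are exactly the SE fixed points.

**Theorem 4.2** (Variational formula). *Uniformly over models satisfying Assumption 3.1,*

$$2\,\mathsf I(A;\mathcal Y,S)=\min_Q\mathcal F(Q)+o(PI).$$

*Consequently, if $\min\mathcal F/(PI)$ converges to $\phi(\lambda)$ on an open interval of $\lambda$, then*

$$\frac1{PI}\,\mathbb E\big|\mathcal Z-\mathbb E[\mathcal Z\mid\mathcal Y,S]\big|^2\to\phi'(\lambda)$$

*wherever the derivative exists.*

**Theorem 4.3** (Non-Gaussian rows). *Keep Assumption 3.1 and suppose $P\le I^{N-1-\eta}$ for a fixed $\eta\in(0,1]$. Let the rows of $A_n$ instead be independent copies of $a_n$, the image of a standard Gaussian vector under an odd 1-Lipschitz map. Put $\Sigma_n=\mathbb E\,a_na_n^\top$ and $\iota_n(R)=2\,\mathsf I(a_n;R^{1/2}a_n+g)$, with $g$ standard Gaussian. Then*

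$$2\,\mathsf I(A;\mathcal Y,S)=\min_{0\preceq Q_n\preceq\Sigma_n}\Big\{\lambda I\big(\Psi(\Sigma)-\Psi(Q)\big)+\sum_nI_n\sup_{R\succeq0}\big[\iota_n(R)-\operatorname{tr}(R-H_n)(\Sigma_n-Q_n)\big]\Big\}+o(PI).$$

### 4.3 PROOF ARCHITECTURE

Appendix A defines *stable* arrays, which are row-symmetric and nearly Lipschitz functions of the underlying Gaussian variables. Appendix B bounds their contractions with a core. Appendix C shows that their designs can be replaced by Gaussian designs in spectral statistics. Appendix D proves that (3) preserves stability and follows (4).

Appendix E approximates the posterior mean by a stable array $X$, and shows that $\mathbb E[\Phi\Phi^\top\mid\mathcal Y,S]$ is close to $\tilde\Phi\tilde\Phi^\top+\kappa\,\mathrm{Id}$, where $\Phi=\Phi_1(A)$. The reason is that $\Phi\Phi^\top$ is itself a multilinear model of order $2N-2$. When $N\ge3$, it has far more entries than parameters, so its posterior mean factorizes. Gaussian integration by parts then identifies the Bayes estimator of a row with (3). Appendix F integrates the resulting differential identity.

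## 5 CONSEQUENCES FOR BALANCED CORES

### 5.1 UNIVERSALITY

In this section Assumption 3.1 holds, $I_n=I$, $P_n=P$, $H_n=h\,\mathrm{Id}$ and $P/I^{N-1}\to\alpha$. Call the cores *balanced* if $\|\mathcal C_{(n)}\mathcal C_{(n)}^\top-\mathrm{Id}\|\to0$ for every $n$. Besides the diagonal core, the following are balanced and have bounded matricizations.

- **Tensor networks.** Take a $d$-regular graph on $N$ vertices with $e$ edges, in which every cut has at least $d$ edges. Place $\mathrm{Id}_\chi$ on each edge and multiply by $\chi^{(d-e)/2}$, so that $P=\chi^d$. The matricization along a cut of size $c$ has squared norm $\chi^{d-c}$. This covers tensor rings and periodic lattice networks.
- **Group convolutions.** Take $\mathcal C_{g_1\dots g_N}=P^{-(N-2)/2}\mathbf 1\{g_1\cdots g_N=1\}$ for any group of order $P$.
- **Dense random cores.** Independent $\mathcal N(0,P^{1-N})$ entries qualify with high probability as $P\to\infty$.

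Define, with the first term read as $\lambda(1-q^N)$ when $\alpha=0$,

$$\varphi(q)=\frac1\alpha\log\big(1+\alpha\lambda(1-q^N)\big)+N\big[h(1-q)-q-\log(1-q)\big].$$

**Corollary 5.1** (Universality). *For balanced cores, $2\,\mathsf I(A;\mathcal Y,S)/(PI)\to\min_{[0,1)}\varphi$. If the minimizer $q_\star$ is unique, then*

$$\frac{\mathbb E|\mathcal Z-\mathbb E[\mathcal Z\mid\mathcal Y,S]|^2}{\mathbb E|\mathcal Z|^2}\to\frac{1-q_\star^N}{1+\alpha\lambda(1-q_\star^N)}.$$

*If also $h>0$, the Bayes factor error per entry tends to $1-q_\star$.*

### 5.2 THE PARAMETER-COUNT THRESHOLD

The ratio of parameters to entries tends to $N\alpha$.

**Corollary 5.2** (Gaussian threshold). *For balanced cores with $\alpha>0$,*

$$I^{-N}\,\mathsf W_2^2\big(\mathrm{Law}(\mathcal Z),\mathcal N(0,\alpha\,\mathrm{Id})\big)\to0\quad\text{if and only if}\quad N\alpha\ge1.$$

*In that case, when $h=0$, scalar shrinkage of $\mathcal Y$ is asymptotically Bayes-optimal at every noise level.*

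For example, a Gaussian $I\times I\times I$ tensor is, with high probability, within relative error $o(1)$ of a tensor ring of bond dimension $\lceil I/\sqrt3\rceil$. This is a metric counterpart of the dimension questions studied by Bernardi et al. (2023).

**Corollary 5.3** (Efficient estimation). *For balanced cores, let $q_{\rm alg}$ be the smallest zero of $\varphi'$ in $[0,1)$. As $I\to\infty$, then $L\to\infty$, then $T\to\infty$, the factor error per entry of $X^T$ tends to $1-q_{\rm alg}$. If $q_0=h/(1+h)$ satisfies $q_0^{N-1}>N\alpha$, then*

$$1-q_{\rm alg}\le\frac1{\lambda\,(q_0^{N-1}-N\alpha)}.$$

Thus, whenever $N\alpha<1$, a warm start of constant accuracy gives an error proportional to the noise variance.

## 6 CONCLUSION AND LIMITATIONS

The core-induced covariance map continues to determine optimal estimation for bounded cores up to $P\asymp I^{N-1}$, once the noise is corrected by (1).

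The order is fixed and the core is known. Non-Gaussian factors are not covered at $P\asymp I^{N-1}$. Theorem 4.1 concerns a cross-fitted recursion, so the Onsager-corrected recursion with growing channels is not analyzed. The algorithm needs side information, whereas Theorems 4.2 and 4.3 do not.

## A NOTATION AND STANDARD TOOLS

Rows are treated as column vectors. Constants $C$ do not depend on $I$ or on the core. We write $Z\lesssim u$, or $Z=\widetilde O(u)$, if $\|Z\|_{L^r}\le C_{r,\delta}I^\delta u$ for every $r<\infty$ and $\delta>0$. This relation is preserved by finite products and by maxima over polynomially many uniform bounds. All randomness is a function of a standard Gaussian vector $\xi$.

**Definition A.1.** Arrays $U_1,\dots,U_s$, with $k_a\le KI$ rows and $O(P)$ columns, form a *stable family* if two conditions hold.

1. The tuple $U$ is a locally Lipschitz function of $\xi$ with $\|\nabla_\xi U\|\lesssim1$.
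2. Its law is invariant under changing the sign of any one row. For each $a$, it is also invariant under a transitive group of permutations of the rows of $U_a$ alone.

The rows are then centered and uncorrelated. Those of $U_a$ have a common covariance $V_a$, and $\|V_a\|\lesssim1$ by the Gaussian Poincaré inequality. Below, $\partial_\mu$ differentiates with respect to an entry of $U$.

**Concentration.** For $F$ with values in a normed space, Pisier (1986) gives
$$\|F-\mathbb EF\|_{L^r}\le\tfrac\pi2\Big\|\sum_j\xi_j'\,\partial F/\partial\xi_j\Big\|_{L^r},$$
where $\xi'$ is an independent copy of $\xi$. For matrices $B_j$ with total dimension $d$, the operator norm of $\sum_j\xi_j'B_j$ has $L^r$ norm at most $C\sqrt{r+\log d}\,\max(\|\sum B_jB_j^\top\|,\|\sum B_j^\top B_j\|)^{1/2}$ (Tropp, 2012). By the chain rule, a matrix function $F(U)$ of polynomial size therefore satisfies

$$\Big\|\sum_\mu\partial_\mu F\,\partial_\mu F^\top\Big\|+\Big\|\sum_\mu\partial_\mu F^\top\partial_\mu F\Big\|\lesssim\sigma^2\quad\Longrightarrow\quad\|F-\mathbb EF\|\lesssim\sigma. \tag{6}$$

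This includes scalar functions.

**Stein kernel.** Let $\mathsf P_t$ be the Ornstein–Uhlenbeck semigroup and $\Upsilon=(\int_0^\infty e^{-t}\mathsf P_t\nabla_\xi U\,dt)(\nabla_\xi U)^\top$. The Gaussian covariance identity gives

$$\mathbb E[U_\mu F(U)]=\sum_\nu\mathbb E[\Upsilon_{\mu\nu}\partial_\nu F(U)],\qquad\mathbb E\Upsilon=\operatorname{Cov}(U),\qquad\|\Upsilon\|\lesssim1. \tag{7}$$

**Gaussian channels.** Let $\Theta$ have finite moments. The map $R\mapsto2\,\mathsf I(\Theta;R^{1/2}\Theta+g)$ is concave on $R\succeq0$. Its gradient is the expected posterior covariance, which is nonincreasing in the Loewner order. Along $R=u\,\mathrm{Id}$, the derivative of the minimum mean-square error (mmse) is minus the expected squared Frobenius norm of the posterior covariance (Guo et al., 2005; Reeves et al., 2018).

## B CONTRACTIONS OF STABLE ARRAYS

Let $\mathcal T$ be a deterministic tensor of fixed order at least two, with slots of dimension $O(P)$ and matricizations of norm $\lesssim1$. Divide its slots into a set $\mathsf L$, a nonempty set $\mathsf R$, and slots $1,\dots,s$. For a stable family and $\omega\in\Omega=\prod_a[k_a]$, let $\mathcal T_\omega$ be the $\mathsf L\times\mathsf R$ matrix obtained by contracting slot $a$ with row $\omega_a$ of $U_a$. Let $B$ be the vertical stack of the $\mathcal T_\omega$. Put $k=\min_ak_a$. Put $\varrho=P/|\Omega|$ if $\mathsf L$ is empty, and $\varrho=0$ otherwise.

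**Lemma B.1** (Contraction bounds).

*(a) $\|B\|^2\lesssim|\Omega|(1+\varrho)$.*

*(b) If $\varrho\le C$, then $\|B^\top B-\mathbb EB^\top B\|\lesssim|\Omega|(k^{-1}+\varrho)^{1/2}$.*

*(c) If $\mathsf R$ is one slot, then $\big\||\Omega|^{-1}\mathbb EB^\top B-\bar{\mathcal K}\big\|_1\lesssim Pk^{-1/2}$. Here $\bar{\mathcal K}$ is the value of $\mathbb E\,\mathcal T_\omega^\top\mathcal T_\omega$ for independent rows with covariances $V_a$.*

*Proof.* (a) Induct on $s$. For $s=0$, use the hypothesis if $\mathsf L\neq\emptyset$, and $|\mathcal T|^2\lesssim P$ otherwise. For $s\ge1$, sign symmetry gives $\mathbb EB=0$. Let $B'$ and $B''$ be the stacks obtained by leaving slot $a$ uncontracted and adding it to $\mathsf R$ or to $\mathsf L$, respectively. Summing over the entries of $U_a$,

$$\sum_\mu\partial_\mu B\,\partial_\mu B^\top=\mathrm{Id}_{k_a}\otimes B'B'^\top,\qquad\sum_\mu\partial_\mu B^\top\partial_\mu B=k_aB''^\top B''. \tag{8}$$

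By induction, their norms are $\lesssim|\Omega|(k^{-1}+\varrho)$ and $\lesssim|\Omega|$. Apply (6).

(b) It suffices to bound the two sums in (6) for the matrices $B^\top\partial_\mu B$. The first has norm at most $\|B\|^2\|B'\|^2$. If $\mu$ lies in row $i$ of $U_a$, then $\partial_\mu B$ is supported on the substack $B_i$ with $\omega_a=i$. So the second has norm at most $\max_i\|B_i\|^2\,k_a\|B''\|^2$. By (a), both are $\lesssim|\Omega|^2(k^{-1}+\varrho)$.

(c) Test against $0\preceq W\preceq\mathrm{Id}$ and absorb $W^{1/2}$ into $\mathcal T$. It then suffices to evaluate $\mathbb E|B|^2$. Write $|B|^2=\operatorname{tr}[U_s^\top U_s\,B_\circ^\top B_\circ]$, where $B_\circ$ has left slots $\mathsf L\cup\mathsf R$ and right slot $s$. Since $|U_s|^2\lesssim k_sP$, part (b) lets us replace $B_\circ^\top B_\circ$ by its mean at cost $\widetilde O(|\Omega|Pk^{-1/2})$. The expectation then replaces $U_s^\top U_s$ by $k_sV_s$. Absorb $V_s^{1/2}$ into $\mathcal T$ and repeat for the other slots. □

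Part (a) has two consequences used throughout. Contracting a bounded core with single rows leaves all its matricizations $\lesssim1$. Also, designs of stable families have norm $\lesssim1$. In particular, the data in (2) have Jacobian of norm $\lesssim1$ with respect to $\xi$.

**Lemma B.2** (Self-contraction). *Contracting two copies of $\mathcal C$ along their first slots gives a tensor whose matricizations have norm at most $K^2$.*

*Proof.* A matricization has the form $\sum_pC_p'\otimes C_p''$, where $C_p'$ and $C_p''$ are reshapings of the $p$th slice. Factoring it as a block row times a block column bounds its norm by
$$\Big\|\sum_p C_p'C_p'^\top\Big\|^{1/2}\Big\|\sum_p C_p''^\top C_p''\Big\|^{1/2}.$$
Both factors are matricization norms of $\mathcal C$ if $C'$ has a row slot and $C''$ has a column slot. If that fails, it holds after exchanging $C'$ and $C''$. □

## C GAUSSIAN EQUIVALENCE FOR CONTRACTED DESIGNS

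Let $\Phi=\Phi_n(U)$ for a stable family with $k_m\asymp I$ and row covariances $V_m$. Let $\Gamma$ have the same shape, with independent $\mathcal N(0,\mathcal K_n(V)/I^{N-1})$ rows. A *word* $w(\Phi)$ is a product of boundedly many factors of size $O(P)$. Each factor is a deterministic matrix of bounded norm, the matrix $\Phi^\top\Phi$, or a resolvent $(W_0+W_1^\top\Phi^\top\Phi W_1)^{-1}$ with $W_0\succeq\mathrm{Id}$ and $\|W_1\|\le C$.

**Proposition C.1** (Gaussian equivalence). *For every word, $|\mathbb E\operatorname{tr}w(\Phi)-\mathbb E\operatorname{tr}w(\Gamma)|\lesssim PI^{-1/4}$.*

*Proof.* Take $\Gamma$ independent of $U$. Put $F=\operatorname{tr}w$ and $\Phi_t=\sqrt t\,\Phi+\sqrt{1-t}\,\Gamma$, so that $\|\Phi_t\|\lesssim1$. The derivative $D^jF[E_1,\dots,E_j]$ at $\Phi_t$ is a bounded sum of terms $\operatorname{tr}(M_1E_1\cdots M_jE_j)$, up to reordering and transposing the $E_i$. All coefficients satisfy $\|M_i\|\lesssim1$.

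**Step 1: Derivatives of the design.** Only derivatives in distinct modes are nonzero. A derivative in $j$ modes, viewed as a linear map on arrays indexed by $(\mu_1,\dots,\mu_j)$, consists of $O(I^{N-1-j})$ blocks. Each block has norm $\lesssim I^{-(N-1)/2}$ by Lemma B.1(a). Hence

$$\sum_\mu|\partial_\mu\Phi|^2\lesssim P,\qquad\sup_{|E|\le1}\sum_{\mu_1,\dots,\mu_j}\langle\partial_{\mu_1}\cdots\partial_{\mu_j}\Phi,E\rangle^2\lesssim I^{-j}. \tag{9}$$

Fix $m\ne n$. Let $\omega$ index rows in the $N-2$ remaining modes, and let $B_\omega$ be the resulting $P_n\times P_m$ contraction of the core. Put $\rho_{\omega\omega'}=B_\omega B_{\omega'}^\top$. Lemma B.1(a) shows that $\|\rho_{\omega\omega'}\|\lesssim1$, and that $U\mapsto\rho_{\omega\omega'}$ has derivative of norm $\lesssim1$ between Frobenius norms.

Let $\mathbb T_m=\sum_\mu\partial_\mu\Phi\otimes\partial_\mu\Phi$, summed over the entries of $U_m$. Its nonzero rows are the vectors $I^{-(N-1)}\operatorname{vec}(\rho_{\omega\omega'})$, each repeated $k_m$ times. Therefore $\|\mathbb T_m\|_2^2\lesssim P/I$, and

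$$\|\mathbb T_m\|_4^4=k_m^2I^{-4(N-1)}\sum_{\omega_1,\dots,\omega_4}\langle\rho_{\omega_1\omega_2},\rho_{\omega_3\omega_4}\rangle^2.$$

Every inner product is $\lesssim P$ and has gradient $\lesssim\sqrt P$. If some row occurs an odd number of times, its mean vanishes, so it is $\lesssim\sqrt P$ by (6). Only $O(I^{2(N-2)})$ quadruples have no such row. Since $N\ge3$ and $P\le KI^{N-1}$,

$$\|\mathbb T_m\|_4^4\lesssim\frac P{I^2}+\frac{P^2}{I^{2N-2}}\lesssim\frac P{I^2},\qquad\|\mathbb T_m\|_3^3\le\|\mathbb T_m\|_2\|\mathbb T_m\|_4^2\lesssim PI^{-3/2}. \tag{10}$$

**Step 2: The third derivative is small.** Write $F_t(U)=F(\Phi_t)$. We claim that

$$|\nabla_U^3F_t|^2\lesssim t\,PI^{-3/2}. \tag{11}$$

Every chain-rule term carries a factor $\sqrt t$. Consider a term $\operatorname{tr}(M_1\partial_\mu\Phi\,M_2\partial_\nu\Phi\,M_3\partial_\sigma\Phi)$, with indices in modes $m,m',m''$. Since $(\operatorname{tr}E)^2=\operatorname{tr}(E\otimes E)$, its sum of squares is

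$$\operatorname{tr}\big[M_1^{\otimes2}\,\mathbb T_m\,M_2^{\otimes2}\,\mathbb T_{m'}\,M_3^{\otimes2}\,\mathbb T_{m''}\big].$$

Hölder's inequality and (10) bound this by $\widetilde O(PI^{-3/2})$, with or without transposes. By (9), the terms $D^2F[\partial_\mu\partial_\nu\Phi,\partial_\sigma\Phi]$ have sum of squares $\lesssim PI^{-2}$. The terms $DF[\partial_\mu\partial_\nu\partial_\sigma\Phi]$ have sum of squares $\lesssim PI^{-3}$, because $|\nabla F|^2\lesssim P$. This proves (11).

**Step 3: Integration by parts.** Fix $m\ne n$, and let $\Gamma^*$ be an independent copy of $\Gamma$. Since $\Phi$ is linear in $U_m$,

$$\frac d{dt}\mathbb EF(\Phi_t)=\frac1{2t}\sum_{\mu\in U_m}\mathbb E[U_\mu\partial_\mu F_t]-\frac12\mathbb E\,D^2F[\Gamma^*,\Gamma^*].$$

Apply (7) to the sum, conditionally on $\Gamma$. We have $|\Upsilon|^2\lesssim PI$. By the Poincaré inequality and (11), the expected conditional variance of $\nabla_U^2F_t$, summed over entries, is $\lesssim tPI^{-3/2}$. Replacing $\Upsilon$ by its mean therefore changes the derivative by $\widetilde O(t^{-1/2}PI^{-1/4})$.

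Let $\Phi^*$ be the design with $U_m$ replaced by an independent array of i.i.d. $\mathcal N(0,V_m)$ rows. Because $\operatorname{Cov}(U)$ is block diagonal, we obtain

$$2\frac d{dt}\mathbb EF(\Phi_t)=\mathbb E\,D^2F[\Phi^*,\Phi^*]-\mathbb E\,D^2F[\Gamma^*,\Gamma^*]+\widetilde O(t^{-1/2}PI^{-1/4}). \tag{12}$$

**Step 4: Comparison of second derivatives.** Absorb $V_m^{1/2}$ into $B_\omega$, and write $\mathbb E^*$ for expectation over the fresh variables. There are two types of terms.

The first is $\operatorname{tr}(M_1EM_2E)$, or its transpose, with $|M_i|^2\lesssim P$. Expanding $\mathbb E^*$ and applying Cauchy–Schwarz bounds its value at $E=\Phi^*$ by
$$CI^{-1}\max\|\rho_{\omega\omega'}\|\,|M_1||M_2|\lesssim P/I.$$
Its value at $\Gamma^*$ is $\lesssim P/I^{N-1}$.

The second is $\operatorname{tr}(M_1EM_2E^\top)$, where $M_2$ is a word in $\Phi_t$ and $M_1$ is either the identity or of rank $O(P)$. Here

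$$\mathbb E^*\Phi^*M_2\Phi^{*\top}=\frac{\mathrm{Id}_{k_m}\otimes[\langle M_2,\rho_{\omega\omega'}\rangle]_{\omega,\omega'}}{I^{N-1}},\qquad\mathbb E^*\Gamma^*M_2\Gamma^{*\top}=\frac{\langle M_2,\mathcal K_n(V)\rangle}{I^{N-1}}\mathrm{Id}.$$

By (6), each displayed inner product is within $\widetilde O(\sqrt P)$ of its mean. Row symmetries, applied also to $\Gamma$, leave $M_2$ unchanged. So the off-diagonal means vanish and the diagonal means coincide. Average over $\omega$ and apply Lemma B.1(b,c) with $\mathsf L=\{m\}$. The common diagonal mean is $\mathbb E\langle M_2,\mathcal K_n(V)\rangle+\widetilde O(PI^{-1/2})$.

The two matrices thus differ by $\delta\,\mathrm{Id}+E_0$. The number $\delta$ is deterministic and $\widetilde O(PI^{-1/2}/I^{N-1})$, while $\mathbb EE_0=0$ and $|E_0|^2\lesssim P/I$. For either form of $M_1$, the expected traces differ by $\widetilde O(PI^{-1/2})$. Integrating (12) completes the proof. □

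## D RIDGE UPDATES AND STATE EVOLUTION

### D.1 ONE UPDATE

Suppose the concatenated arrays $[A_m,X_m]$, $m\ne n$, form a stable family with $k_m\asymp I$. Suppose their rows satisfy, for some $b\ge1$,

$$\|\mathbb Exx^\top\|\le b,\qquad\|\mathbb Exx^\top-Q_m\|_1+\|\mathbb Eax^\top-Q_m\|_1\le\varepsilon P.$$

Put $\Phi=\Phi_n(A)$ and $\tilde\Phi=\Phi_n(X)$, each with $D=\theta I^{N-1}$ rows. A new mode-$n$ row $a$ and its noise $g$, independent of these arrays, produce

$$\zeta=\binom ys=Ja+g,\qquad J=\binom{\sqrt\lambda\,\Phi}{H_n^{1/2}}.$$

Define $\tilde J$ in the same way from $\tilde\Phi$, and let $\Pi$ project onto the $y$ coordinates. Then (3) reads

$$x^+=\tilde J^\top M\zeta,\qquad M=(\mathrm{Id}+\lambda\kappa\Pi+\tilde J\tilde J^\top)^{-1}.$$

**Proposition D.1** (One-step state evolution). *With $(Q_n^+,\gamma)$ from (4), each of*

$$\|\mathbb Ex^+x^{+\top}-Q_n^+\|_1,\qquad\|\mathbb Eax^{+\top}-Q_n^+\|_1,\qquad\big|\mathbb E\langle\Pi Ja,M\zeta\rangle-D(1-\gamma/\lambda)\big|$$

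*is at most $Cb^C\varepsilon P+\widetilde O(PI^{-1/4})$.*

*Proof.* The matrix $[\Phi,\tilde\Phi]$ is a design for the bounded core $\mathcal C\oplus\mathcal C$. The $y$ block of $M\zeta$ is $(y-\sqrt\lambda\tilde\Phi x^+)/(1+\lambda\kappa)$. Test the two matrices against a deterministic matrix of norm one, and average over $(a,g)$. All three quantities become bounded sums of traces of words. Proposition C.1 therefore lets us use a Gaussian design.

Next replace the row covariances by $\left(\begin{smallmatrix}\mathrm{Id}&Q_m\\Q_m&Q_m\end{smallmatrix}\right)$. Telescoping over modes and using trace duality, this changes the covariance map of the doubled core by at most $Cb^C\varepsilon P$ in nuclear norm. Gaussian interpolation, with the two types of terms in Step 4 above, changes the expected traces by at most $Cb^C\varepsilon P$.

We may now assume that $\tilde\Phi$ has i.i.d. $\mathcal N(0,\Xi)$ rows, where $\Xi=\mathcal K_n(Q)/I^{N-1}$. The difference $\Delta=\Phi-\tilde\Phi$ is independent of $\tilde\Phi$ and centered, with $\mathbb E\Delta\Delta^\top=\kappa\,\mathrm{Id}$. Put

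$$R=(\mathrm{Id}+H_n+\beta\tilde\Phi^\top\tilde\Phi)^{-1},\qquad\mathsf d=\beta\operatorname{tr}\tilde\Phi R\tilde\Phi^\top=\operatorname{tr}[\mathrm{Id}-(\mathrm{Id}+H_n)R].$$

Given $\tilde\Phi$, we have $\mathbb E\zeta\zeta^\top=M^{-1}$ and $\mathbb E\zeta a^\top=\tilde J$. So both matrices in the statement have conditional mean $\mathrm{Id}-R$. The scalar has conditional mean
$$\operatorname{tr}\Pi(\mathrm{Id}-M)=D-\frac{D-\mathsf d}{1+\lambda\kappa}.$$

Gaussian integration by parts gives

$$\mathbb E[\tilde\Phi^\top\tilde\Phi R]=\Xi\,\mathbb E\big[(D-\mathsf d)R-\beta R\tilde\Phi^\top\tilde\Phi R\big].$$

The Poincaré inequality gives $\operatorname{Var}\mathsf d=O(1)$. With $\gamma'=\beta(1-\mathbb E\mathsf d/D)\ge0$, it follows that

$$\big\|\mathbb ER-(\mathrm{Id}+H_n+\theta\gamma'\mathcal K_n(Q))^{-1}\big\|\le C/D.$$

Substituting this into $\mathbb E\mathsf d$ shows that $\gamma'$ solves (5) up to $O(P/D^2)$. Hence $|\gamma'-\gamma|\le CP/D^2$. The scalar has mean $D(1-\gamma'/\lambda)$, and all three claims follow. □

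### D.2 PROOF OF THEOREM 4.1

We show by induction on depth that, on each box used, the arrays $[A_m,X_m]$ are stable and match their nominal overlaps with $\varepsilon\lesssim I^{-1/4}$. This is immediate at depth zero.

In each mode, the construction commutes with row sign changes, permutations within folds and permutations of folds. The estimates used for a fold are independent of its factor rows and noise. Proposition D.1 therefore propagates the overlap claim. It remains to bound the Jacobian.

Let $Y,S,X^+$ collect the slices, side observations and new estimates of one fold. Put $E=\lambda^{-1/2}Y-X^+\tilde\Phi^\top$. Differentiating (3),

$$dX^+=\big[dS\,H_n^{1/2}+\beta\lambda^{-1/2}dY\,\tilde\Phi+\beta E\,d\tilde\Phi-\beta X^+d\tilde\Phi^\top\tilde\Phi\big]R.$$

The first two terms are controlled by Lemma B.1(a). Given the variables outside the fold, $(X^+,E)$ is a linear function of the Gaussian variables of the fold, with norm $\lesssim1$. So (6) applies conditionally.

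The map $dX_m\mapsto X^+d\tilde\Phi^\top$ is multiplication by a mode-$m$ design built from $X^+$ and the previous estimates. Applying (8) to the slot of $X^+$ shows that its norm is $\lesssim1$.

The map $dX_m\mapsto E\,d\tilde\Phi$ has matrix
$$I^{-(N-1)/2}\sum_{i,j,\omega}E_{ij\omega}\,e_ie_j^\top\otimes B_\omega,$$
with $B_\omega$ as in Appendix C. Both sums in (6) are at most $CI^{-(N-2)}\sum_\omega\|B_\omega\|^2\lesssim1$. There are boundedly many folds, so the new family is stable.

Every $\theta$ used is within $O(T/L)+o(1)$ of $1/c_n$. The Lipschitz property of (4) bounds the distance between the nominal overlaps and $Q^T$ by $C/L+o(1)$. Finally, (6) shows that $|X_n^T-A_n|^2$ fluctuates by $\widetilde O(\sqrt{PI})$. □

## E THE POSTERIOR AT REGULAR PARAMETERS

This appendix and the next treat Theorems 4.2 and 4.3 together, with $\Sigma_n=\mathrm{Id}$ in the Gaussian case. Here $\lambda$ lies in a compact subset of $(0,\infty)$, and $\epsilon\,\mathrm{Id}\preceq H_n\preceq\epsilon^{-1}\mathrm{Id}$ for a fixed $\epsilon>0$.

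### E.1 TWO GAUSSIAN-CHANNEL LEMMAS

**Lemma E.1** (Value of extra information). *Let $O=\sqrt\tau\,\Theta+g$ with fresh Gaussian noise. For any observations $\mathcal D$ and $U$,*

$$\operatorname{mmse}(\Theta\mid\mathcal D,O)-\operatorname{mmse}(\Theta\mid\mathcal D,U)\le\frac2\tau\,\mathsf I(\Theta;U\mid\mathcal D).$$

*Proof.* The I-MMSE identity and the chain rule give

$$\frac\tau2\operatorname{mmse}(\Theta\mid\mathcal D,O)\le\mathsf I(\Theta;O\mid\mathcal D)\le\mathsf I(\Theta;U\mid\mathcal D)+\mathsf I(\Theta;O\mid\mathcal D,U).$$

The last term is at most $\frac\tau2\operatorname{mmse}(\Theta\mid\mathcal D,U)$. □

Write $\mathcal D_u=u\Theta+\mathsf B_u$, with $\mathsf B$ an independent Brownian motion. The value $\mathcal D_u$ is sufficient for the path up to time $u$.

**Lemma E.2** (Lipschitz approximation). *Let $\hat\Theta=\mathbb E[\Theta\mid\mathcal D_1]$ and $v=\mathbb E[\Theta\mid\mathcal D_{1-\tau}]$. For each $\delta>0$ there is a $\delta^{-1}$-Lipschitz map $T_\delta$ with*

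$$\mathbb E|T_\delta(\mathcal D_1)-\hat\Theta|^2\le\mathbb E|\hat\Theta-v|^2+\frac\delta\tau\,\mathbb E|\Theta|^2.$$

*It commutes with every orthogonal map that preserves the law of $\Theta$.*

*Proof.* The function $\Lambda(y)=\log\mathbb E\exp(\langle y,\Theta\rangle-|\Theta|^2/2)$ is convex, and $\hat\Theta=\nabla\Lambda(\mathcal D_1)$. Let $T_\delta$ be the gradient of its Moreau envelope

$$\Lambda_\delta(y)=\min_z\Big\{\Lambda(y-\delta z)+\frac\delta2|z|^2\Big\}=\max_z\Big\{\langle z,y\rangle-\Lambda^*(z)-\frac\delta2|z|^2\Big\}.$$

This map is $\delta^{-1}$-Lipschitz, is equivariant, and is the maximizer on the right. At $y=\mathcal D_1$, test the minimum with $v$. Test the strongly concave maximum with $\hat\Theta$. Comparing the two bounds gives

$$\frac\delta2|T_\delta-\hat\Theta|^2\le\frac\delta2|\hat\Theta-v|^2+\log\mathbb E\big[e^{-\delta\langle v,\Theta-\hat\Theta\rangle}\mid\mathcal D_{1-\tau},\mathcal D_1\big].$$

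Write $\mathcal D_1-\mathcal D_{1-\tau}=\tau\Theta+\sqrt\tau g$, so that $g$ is independent of $\mathcal D_{1-\tau}$. Then $\Theta-\hat\Theta=-(g-\hat g)/\sqrt\tau$, where $\hat g=\mathbb E[g\mid\mathcal D_{1-\tau},\mathcal D_1]$. The term $\langle v,\hat g\rangle$ has mean zero. Jensen's inequality given $\mathcal D_{1-\tau}$ bounds the expected logarithm by $\delta^2\mathbb E|v|^2/(2\tau)$. □

### E.2 A STABLE APPROXIMATION OF THE POSTERIOR MEAN

Now take $\Theta=(\sqrt\lambda\mathcal Z,(A_nH_n^{1/2})_n)$, so that $\mathcal D=\mathcal D_1$ is the data in (2). Put $\ell=\log I$ and $\mathsf m(u)=\operatorname{mmse}(\Theta\mid\mathcal D_u)$. Call $(\lambda,H)$ *regular* if

$$|\mathsf m(u)-\mathsf m(1)|\le|u-1|\,PI\ell\qquad\text{for all }u>0.$$

The function $\mathsf m$ is monotone and at most $CPI$. The Hardy–Littlewood maximal inequality for $-\mathsf m'$ therefore shows that, for every $(\lambda,H)$,

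$$(\sigma\lambda,\sigma H)\text{ is regular for some }\sigma\in[1,1+C/\ell]. \tag{13}$$

Fix a regular point. Put $\hat A_n=\mathbb E[A_n\mid\mathcal D]$ and $Q_n=\mathbb E\hat A_n^\top\hat A_n/I_n$. Call the first row of mode 1 the *deleted row*. A superscript minus denotes removal of its slice and its side observation.

**Lemma E.3** (Stable approximation). *There are $\mathcal D^-$-measurable estimates $X$ of all other rows such that the arrays $[A_n,X_n]$ on these rows are stable. The estimates commute with all signed permutations of these rows. Each estimated row satisfies*

$$\mathbb E|x-\hat a|^2\le CP\ell^{-2},\qquad\mathbb Exx^\top\preceq4\,\mathrm{Id}.$$

*Consequently, $\mathbb Exx^\top$ and $\mathbb Eax^\top$ are within $CP/\ell$ of $Q_n$ in nuclear norm.*

*Proof.* Take $\tau=\ell^{-3}$. The removed observations have signal energy $O(P)$, so they carry $O(P)$ information. Lemma E.1 and regularity give

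$$\operatorname{mmse}(\Theta^-\mid\mathcal D^-_{1-\tau})\le\operatorname{mmse}(\Theta^-\mid\mathcal D_{1-2\tau})+CP/\tau\le\operatorname{mmse}(\Theta^-\mid\mathcal D)+CPI\ell^{-2}.$$

By orthogonality, the posterior means of $\Theta^-$ given $\mathcal D^-_{1-\tau}$, $\mathcal D^-$ and $\mathcal D$ are within mean squared distance $CPI\ell^{-2}$ of each other. Apply Lemma E.2 to $\Theta^-$ with $\delta=\ell^{-5}$, and multiply the side-observation blocks by $H_n^{-1/2}$. This gives stable, equivariant estimates of the required accuracy.

In each mode, project out the eigenspaces of $\mathbb Exx^\top$ with eigenvalue above 4. On this deterministic subspace, $\|x\|_{L^2}\ge2\|\hat a\|_{L^2}$, because $Q_n\preceq\mathrm{Id}$. So the error does not increase. The last assertion follows from Cauchy–Schwarz and $\mathbb Eax^\top=\mathbb E\hat ax^\top$. □

### E.3 FACTORIZATION OF POSTERIOR CONTRACTIONS

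**Lemma E.4** (Posterior factorization). *Let $\mathcal T$ have matricizations bounded by $C$, a set $\mathsf L$ of open slots, and $s\ge2$ further slots. Suppose that $\mathsf L\neq\emptyset$, or that $P\le CI^{s-1-\eta}$ for a fixed $\eta\in(0,1]$. For distinct undeleted rows $a_1,\dots,a_s$ of matching dimensions,*

$$\mathbb E\big|\mathbb E[\mathcal T(a_1,\dots,a_s)\mid\mathcal D]-\mathcal T(x_1,\dots,x_s)\big|^2\le CP\ell^{-2}.$$

*Proof.* By telescoping, it suffices to bound the second moment of

$$\mathbb E[\mathcal T(x_1,\dots,x_{j-1},a_j-x_j,a_{j+1},\dots,a_s)\mid\mathcal D]. \tag{14}$$

By exchangeability, this moment does not depend on the choice of distinct rows within their modes. Fix the row $a_j$. Average the other rows over disjoint blocks of $k=\lfloor I^{1-\eta/s}\rfloor$ rows, taking $\eta=1$ if $\mathsf L\ne\emptyset$. Let $\mathcal R$ be the union of the blocks, and put $e=\mathbb E[a_j\mid\mathcal D,A_{\mathcal R}]-x_j$.

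Conditioning further on $A_{\mathcal R}$ bounds the second moment of (14) by $|\Omega|^{-1}\mathbb E|Be|^2$. Here $B$ is the stack of Appendix B with right slot $j$, and $\varrho\le CI^{-\eta/s}$. We have $|e|^2\lesssim P$, $\mathbb Eee^\top\preceq C\,\mathrm{Id}$ and $\|\bar{\mathcal K}\|\le C$. Lemma B.1(b,c) gives, for some $c>0$,

$$|\Omega|^{-1}\mathbb E|Be|^2\le C\,\mathbb E|e|^2+O(PI^{-c}).$$

Since the rows are independent and each slice has signal energy $O(P)$,

$$\mathsf I(A_{\mathcal R^c};A_{\mathcal R}\mid\mathcal D)\le\mathsf I(A_{\mathcal R};\mathcal D\mid A_{\mathcal R^c})\le CkP.$$

Let $\tau=\ell^{-3}$. A fresh observation of $A_{\mathcal R^c}$ of strength $\epsilon\tau$ can be simulated from $\mathcal D_{1+\tau}-\mathcal D_1$. By Lemma E.1 and regularity, revealing $A_{\mathcal R}$ lowers the mmse of $A_{\mathcal R^c}$ by at most
$$C(\tau\ell PI+kP/\tau)\le CPI\ell^{-2}.$$
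This reduction is the mean squared change of the posterior mean. Exchangeability and Lemma E.3 now give $\mathbb E|e|^2\le CP\ell^{-2}$. □

### E.4 THE DIFFERENTIAL IDENTITY

Put $f(\lambda,H)=2\,\mathsf I(A;\mathcal D)/(PI)$, and pair matrix tuples by $\langle H,p\rangle=\sum_n(c_n/P)\operatorname{tr}H_np_n$. Then $f$ is jointly concave, and

$$\nabla_Hf=\Sigma-Q,\qquad\partial_\lambda f=\operatorname{mmse}(\mathcal Z\mid\mathcal D)/(PI).$$

On $\mathcal P=\{0\preceq p\preceq\Sigma\}$ define

$$\mathcal E(p)=\frac{\Psi(\Sigma)-\Psi(\Sigma-p)}P,\qquad\mathsf h_\lambda(p)=\frac{\mathcal E(p)}{1+\alpha_I\lambda\mathcal E(p)}.$$

Here $\alpha_I=P/I^{N-1}$ for Theorem 4.2, and $\alpha_I=0$ for Theorem 4.3.

**Proposition E.5.** *Uniformly over regular points, $\partial_\lambda f=\mathsf h_\lambda(\nabla_Hf)+o(1)$.*

*Proof for Theorem 4.3.* Apply Lemma E.4 to $\mathcal C$ with $s=N$. Lemma B.1(b,c) and Lemma E.3 give $\mathbb E\,\mathcal C(x_1,\dots,x_N)^2=\Psi(Q)+o(P)$. All entries of $\mathcal Z$ have the same mmse, so $\operatorname{mmse}(\mathcal Z\mid\mathcal D)=I(\Psi(\Sigma)-\Psi(Q))+o(PI)$. □

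*Proof for Theorem 4.2.* Use the notation of Appendix D.1 for the deleted row, with $X$ from Lemma E.3. We first show that

$$\mathbb E\big|\mathbb E[\mathrm{Id}+JJ^\top\mid\mathcal D]-M^{-1}\big|^2\le CP\ell^{-2}. \tag{15}$$

The lower diagonal block vanishes. The off-diagonal blocks are controlled by $\mathbb E[\Phi\mid\mathcal D]-\tilde\Phi$. For these, apply Lemma E.4 to $\mathcal C$ with its first slot open.

The remaining block is $\lambda(\mathbb E[\Phi\Phi^\top\mid\mathcal D]-\tilde\Phi\tilde\Phi^\top-\kappa\,\mathrm{Id})$. Its entries $(\omega,\omega')$ are of two kinds.

- If $\omega$ and $\omega'$ share no row, use the tensor of Lemma B.2. It has $s=2N-2$, and $P\le KI^{s-2}$ because $N\ge3$. By Lemma E.4, each entry has second moment at most $CP\ell^{-2}/I^{2(N-1)}$.
- There are $O(I^{2N-3})$ other entries. By (6), each fluctuates by $\widetilde O(\sqrt P/I^{N-1})$. The off-diagonal means vanish by sign symmetry. The diagonal means are $O(P\ell^{-1}/I^{N-1})$ by Lemmas B.1(c) and E.3.

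Summing proves (15).

Let $\hat g=\mathbb E[g\mid\mathcal D]$ and $F=M\zeta-\hat g$, a function of the data. The pair $(a,g)$ is standard Gaussian and independent of $(J,\mathcal D^-)$. Integrating by parts in $(a,g)$ and then conditioning on $\mathcal D$,

$$\mathbb E|F|^2=\mathbb E\langle F,M\zeta-g\rangle=\mathbb E\operatorname{tr}\Big[\nabla_\zeta F\,\big(\mathbb E[\mathrm{Id}+JJ^\top\mid\mathcal D]-M^{-1}\big)M\Big]. \tag{16}$$

Here $\nabla_\zeta F=\operatorname{Cov}(Ja\mid\mathcal D)-(\mathrm{Id}-M)$. The first term is one of $I_1$ identically distributed diagonal blocks of $\operatorname{Cov}(\Theta\mid\mathcal D)$. Its expected squared norm is thus at most $|\mathsf m'(1)|/I_1\le CP\ell$. The second term satisfies
$$\mathbb E|\mathrm{Id}-M|^2\le\mathbb E\operatorname{tr}(M^{-1}-\mathrm{Id})\le CP.$$
By (15), (16) and Cauchy–Schwarz, $\mathbb E|F|^2\le CP\ell^{-1/2}=o(P)$.

The side-observation block of $F$ is $H_1^{1/2}(\hat a-x^+)$. Proposition D.1, with $b=4$ and $\varepsilon=C/\ell$, therefore gives $\|Q_1-Q_1^+\|_1=o(P)$. Since $Ja-\mathbb E[Ja\mid\mathcal D]=\hat g-g$, it also gives

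$$\operatorname{mmse}(\Pi Ja\mid\mathcal D)=\mathbb E\langle\Pi Ja,\hat g\rangle=D(1-\gamma/\lambda)+o(P).$$

By (4), $1/\gamma=1/\lambda+\alpha_I(\mathcal E(\mathrm{Id}-Q)+o(1))$. Multiplying the last display by $I_1/(\lambda PI)$ proves the identity. □

## F PROOF OF THE VARIATIONAL FORMULAS

Put $f_0^\#(p)=\sup_{H\succ0}\{f(0,H)-\langle H,p\rangle\}$ and

$$\mathcal W_\lambda(H,p)=\langle H,p\rangle+f_0^\#(p)+\int_0^\lambda\mathsf h_u(p)\,du.$$

In the Gaussian case, $f_0^\#(p)=\sum_n(c_n/P)\operatorname{tr}(p_n-\mathrm{Id}-\log p_n)$. Both theorems therefore assert that

$$f(\lambda,H)=\min_{p\in\mathcal P}\mathcal W_\lambda(H,p)+o(1). \tag{17}$$

Both sides change by $O(\epsilon)$ when $2\epsilon\,\mathrm{Id}$ is added to $H$. We may thus assume $H\succ\epsilon\,\mathrm{Id}$.

### F.1 SELECTION OF A SUPPORTING PLANE

Fix $u\ge0$. Let $R$ be a tuple with eigenvalues in a fixed compact subset of $(0,\infty)$. There is $p_+\in\mathcal P$, with $p_+\preceq\nabla_Hf(u,R)$, such that

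$$f(u',H')\le f(u,R)+(u'-u)\mathsf h_u(p_+)+\langle H'-R,p_+\rangle+o(1), \tag{18}$$

uniformly over bounded $u'\ge0$ and all $H'\succeq0$. For $u>0$, take the tangent plane at the regular point $(\sigma u,\sigma R)$ from (13). Then use Proposition E.5, the monotonicity of $\nabla_Hf$, and $\sigma\to1$. For $u=0$, take the tangent plane at $(0,R)$, where $\partial_\lambda f=\mathcal E(\nabla_Hf)$ by independence of the modes.

Call a smooth function $\vartheta$ on $\mathcal P$ *admissible* if

$$\vartheta(p')\le\vartheta(p)+\langle\nabla\vartheta(p),p'-p\rangle\qquad\text{whenever }p'\preceq p.$$

The form $\Psi$ is multilinear and nonnegative on positive semidefinite arguments, so $\mathcal E$ is admissible. Admissibility is preserved by increasing concave transformations, positive combinations and addition of linear terms. Moreover, $0\preceq\nabla\mathsf h_u\preceq C_1\mathrm{Id}$ and $|\partial_u\mathsf h_u|\le C$.

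**Lemma F.1** (Selection). *Let $\mathcal B$ be an open set of positive definite tuples, and put $f^\#(p)=\sup_{H'\in\mathcal B}\{f(u,H')-\langle H',p\rangle\}$. Let $\vartheta$ be admissible, with gradients in $\mathcal B$ whose eigenvalues lie in a fixed compact subset of $(0,\infty)$. Then some $p_+\in\mathcal P$ satisfies, uniformly as in (18),*

$$f(u',H')-\langle H',p_+\rangle+\vartheta(p_+)\le\min_{\mathcal P}(\vartheta+f^\#)+(u'-u)\mathsf h_u(p_+)+o(1). \tag{19}$$

*Proof.* The function $f^\#$ is convex and lower semicontinuous, so a minimizer $p$ exists. Put $R=\nabla\vartheta(p)$. By first-order optimality, $p$ also minimizes $\langle R,\cdot\rangle+f^\#$ on $\mathcal P$.

That minimum equals $f(u,R)$, since it is at least this value and attains it at $\nabla_Hf(u,R)$. Hence the supremum defining $f^\#(p)$ is attained at the interior point $R$, and $p=\nabla_Hf(u,R)$. Take $p_+\preceq p$ from (18), and add the inequality $\vartheta(p_+)\le\vartheta(p)+\langle R,p_+-p\rangle$. □

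### F.2 THE TWO BOUNDS

Fix an integer $r$, and put $\delta=\lambda/r$ and $u_j=j\delta$.

**Lower bound.** Let $\mathcal B$ be the whole positive definite cone, and let $f_j^\#$ be the conjugate at $u_j$. Define

$$\vartheta_j(p)=\langle H,p\rangle+\int_{u_j}^\lambda\mathsf h_u(p)\,du,\qquad v_j=\min_{\mathcal P}(\vartheta_j+f_j^\#).$$

Then $v_r=f(\lambda,H)$ and $v_0=\min_p\mathcal W_\lambda(H,p)$. Apply (19) with $u=u_j$ and $u'=u_{j-1}$, and take the supremum over $H'$. This gives

$$f^\#_{j-1}(p_+)+\vartheta_j(p_+)+\delta\,\mathsf h_{u_j}(p_+)\le v_j+o(1).$$

Thus $v_{j-1}\le v_j+C\delta^2+o(1)$. Summing gives $v_0\le f(\lambda,H)+C\delta+o(1)$.

**Upper bound.** Choose $C_2$ so that $H$ belongs to all the sets

$$\mathcal B_j=\{H':\epsilon\,\mathrm{Id}\prec H'_n\prec(C_2-C_1u_j)\mathrm{Id}\}.$$

We prove by induction that

$$f(u_j,H')\le\mathcal W_{u_j}(H',p)+Cj\delta^2+o(1)\qquad\text{for all }H'\in\mathcal B_j,\ p\in\mathcal P.$$

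The case $j=0$ is the definition of $f_0^\#$. For $H'\in\mathcal B_{j+1}$, the function $\vartheta=\langle H',\cdot\rangle+\delta\mathsf h_{u_j}$ has gradients in $\mathcal B_j$. Apply (19) with $\mathcal B=\mathcal B_j$, $u=u_j$ and $u'=u_{j+1}$. The terms in $p_+$ cancel, leaving

$$f(u_{j+1},H')\le\min_{\mathcal P}(\vartheta+f^\#)+o(1).$$

The induction hypothesis gives $f^\#(p)\le\mathcal W_{u_j}(0,p)+Cj\delta^2+o(1)$, which closes the induction.

Letting $I\to\infty$, then $r\to\infty$, then $\epsilon\to0$ proves (17). The mmse statement follows because derivatives of convergent concave functions converge wherever the limit is differentiable. □

## G PROOFS FOR BALANCED CORES

**Proof of Corollary 5.1.** The $Q_n$ act on different tensor factors, so they commute. The arithmetic–geometric mean inequality gives

$$\Psi(Q)\le\frac1N\sum_n\operatorname{tr}\big[\mathcal C_{(n)}\mathcal C_{(n)}^\top Q_n^N\big]=P\int q^N\,d\mu(q)+o(P),$$

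where $\mu$ is the pooled empirical eigenvalue law of the $Q_n$. Also $|\mathcal C|^2=P+o(P)$. Concavity of the logarithm yields
$$\mathcal F(Q)/(PI)\ge\int\varphi\,d\mu-o(1)\ge\min\varphi-o(1).$$
The choices $Q_n=q\,\mathrm{Id}$ give the reverse inequality. If the minimizer is unique, $\min\varphi$ is differentiable in $\lambda$ and in $h>0$. Concavity and the I-MMSE identity give the two error formulas. □

**Proof of Corollary 5.2.** Set $h=0$ and $v=|\mathcal C|^2/I^{N-1}\to\alpha$. The tensor $\mathcal Y$ is centered with covariance $(1+\lambda v)\mathrm{Id}$. Its relative entropy $\mathsf D$ with respect to the Gaussian law with this covariance satisfies

$$2I^{-N}\mathsf D=\log(1+\lambda v)-2I^{-N}\mathsf I(A;\mathcal Y)\to\alpha\big(\varphi(0)-\min\varphi\big). \tag{20}$$

Suppose $N\alpha\ge1$. For $0<q<1$,

$$\alpha\big(\varphi(q)-\varphi(0)\big)>\log(1-q^N)-\log(1-q)-q\ge\log(1+q+q^2)-q\ge0.$$

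Hence $q_\star=0$ for every $\lambda$. The normalized Bayes error is $1/(1+\alpha\lambda)$, which scalar shrinkage attains. Talagrand's (1996) inequality bounds the squared Wasserstein distance from $\mathcal Y$ to its Gaussian counterpart by $2(1+\lambda v)\mathsf D=o(I^N)$. Removing the noise from both laws gives

$$\limsup I^{-N/2}\,\mathsf W_2\big(\mathrm{Law}(\mathcal Z),\mathcal N(0,\alpha\,\mathrm{Id})\big)\le2/\sqrt\lambda.$$

Now let $\lambda\to\infty$.

Suppose instead that $N\alpha<1$. For large $\lambda$,

$$\varphi(1-1/\lambda)\le\alpha^{-1}\log(1+N\alpha)+N\log\lambda<\varphi(0),$$

so the limit in (20) is positive. Convexity of relative entropy gives $\mathsf D\le\frac\lambda2\mathsf W_2^2(\mathrm{Law}(\mathcal Z),\mathcal N(0,v\,\mathrm{Id}))$. The normalized distance therefore stays bounded away from zero. □

**Proof of Corollary 5.3.** By the Lipschitz property of (4), $Q_n^t=q_t\,\mathrm{Id}+o(1)$ in operator norm. Here $q_{t+1}$ is the unique solution $u\in[0,1)$ of

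$$u=1-\Big(1+h+\frac{q_t^{N-1}}{\lambda^{-1}+\alpha(1-uq_t^{N-1})}\Big)^{-1}.$$

The right side is nondecreasing in $u$ and $q_t$, and $q_0$ is the image of zero. So $q_t$ increases to the smallest fixed point. The fixed points are the zeros of $\varphi'$, and Theorem 4.1 gives the first claim.

At a fixed point $q\ge q_0$,

$$(1-q)\,q_0^{N-1}\le\lambda^{-1}+\alpha(1-q^N)\le\lambda^{-1}+N\alpha(1-q).$$

Rearranging gives the second claim. □
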